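# A Square-Root Law for Demand Response Programs That Leave No Customer Worse Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far incentives can improve an electricity system if no customer may lose. The system has $N$ customers with independent, privately known, concave valuations, who share a quadratic cost through average cost pricing. A mechanism, evaluated at a Bayes–Nash equilibrium, must give every type of customer at least her expected surplus under the existing tariff. Without subsidies, the largest fraction of the optimal surplus that can be guaranteed is $(8/3+o(1))/\sqrt N$. The inefficiency has a threshold structure. For large $N$, every system whose efficiency is at most $\sqrt3/\sqrt N$ can be made almost fully efficient, while some systems with efficiency near $8/(3\sqrt N)$ can hardly be improved. We find the exact limiting curve between these values. With a subsidy of $\sigma$ times the optimal surplus, where $N^{-1/2}\ll\sigma\ll N$, the best guarantee is $(1+o(1))(48\sigma/N)^{1/3}$. The impossibility results allow arbitrary messages and randomization. They are matched by a decentralized scheme of random rewards for not consuming.

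**Index Terms.** Demand response, mechanism design, individual rationality, tragedy of the commons, Cournot game.

## I. Introduction

*Demand response* (DR) programs replace a tariff that customers already have, so customers judge them against that tariff. Under *average cost pricing*, each customer ignores the cost that she imposes on the others, and the resulting overuse can destroy almost all the surplus. Removing the overuse creates a large gain. However, an operator that does not know the customers' preferences may be unable to distribute this gain so that nobody loses.

Barreto, Mojica-Nava, and Quijano [1] propose incentives that make the optimal demand a Nash equilibrium, using only a broadcast of the total demand. Their mechanism can run a deficit, and it is individually rational in the sense that every surplus is nonnegative. They leave open how a customer's surplus compares with what she had in the inefficient equilibrium.

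In this work we ask how well any mechanism can do in that comparison. We keep the affine price with which [1] analyzes its mechanism, and we treat the valuations as independent private information. We call the ratio of expected surplus to expected optimal surplus the *efficiency*. The existing tariff has worst-case efficiency about $4/N$. If losers were allowed, full efficiency could be reached with a balanced budget [2]. We show that forbidding losers places the answer at order $1/\sqrt N$.

### A. Contributions

For quadratic costs and independent concave valuations, with each customer's surplus evaluated given her own valuation:

1. We determine the worst-case efficiency attainable without subsidies or losers, in the large-$N$ limit, among systems whose initial efficiency is at most $\lambda/\sqrt N$. It equals $1$ for $\lambda\le\sqrt3$, equals $0$ for $\lambda\ge8/3$, and follows an explicit curve in between (Theorem 1).
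2. We allow a subsidy of $\sigma$ times the optimal surplus, and we let each customer lose a fraction $\gamma$ of her surplus. The best guarantee has order $\min\{1,\,N^{-1/2}+(\sigma/N)^{1/3}+\gamma\}$, and we find its exact leading term whenever it is small (Theorem 2 and Corollary 1). In particular, a constant guarantee without losers needs a subsidy of order $N$ times the optimal surplus.
3. We construct systems with efficiency $O(1/\sqrt N)$ in which no mechanism without subsidies or losers multiplies the surplus by more than $1+e^{-\Omega(N^{1/6})}$ (Proposition 2).
4. We attain the guarantees with posted tariffs, under which each customer chooses only her own consumption (Section IV).

These results concern Bayes–Nash equilibria. Proposition 3 adds a short bound for deterministic mechanisms under the complete-information equilibrium used in [1].

### B. Related Literature

The closest work is by Cramton and Palfrey [3]. Average cost pricing with an affine price is a Cournot game with linear demand, and a DR program corresponds to a cartel with side payments. They characterize the agreements that privately informed firms can sustain, and show that a large cartel cannot reach the monopoly outcome when the alternative is Cournot competition. We use their comparison between incentive constraints and equilibrium reservation payoffs. Our results go beyond the failure of the first best: they give the value of the best feasible agreement in the worst case, for arbitrary concave valuations. We are not aware of earlier matching bounds for this quantity.

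Related conflicts between efficiency and participation arise in trade [4], public goods [5], and the regulation of externalities [6]–[8]. Roemer [9] considers reforms of a commons that dominate free access, and Sallee [10] shows that imperfectly targeted transfers leave losers from corrective taxes.

Moulin [11] proves that average cost pricing with quadratic costs has worst-case efficiency $\Theta(1/N)$ under complete information. The efficient mechanisms of [12], and of the sequel [13] to [1], reduce or control the budget imbalance. They do not guarantee the surplus of the earlier equilibrium.

Among our tools, the envelope formula is standard [14]. Rationing combined with pricing was proposed for Pareto-improving congestion control in [15], and random selection of customers is used for DR in [16]. The reward distribution, the extremal societies, and the sharp bounds are the contributions of this paper.

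### C. Organization of the Paper

Section II describes the model. Section III states the limits on incentives, and Section IV gives the mechanism that meets them. Section V evaluates the threshold curve, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Statement

### A. Electricity System Model

There are $N\ge2$ customers. Customer $i$ consumes $q_i\ge0$, and the total demand is $g=\sum_iq_i$. Generation costs $g\,p(g)$, where $p(g)=\beta g+b$ with $\beta>0$ and $b\ge0$. A customer who pays $t_i$ has surplus $v_i(q_i)-t_i$.

A *society* specifies, for each customer, a set of possible valuations (her *types*) and a probability distribution on it. The distributions are public, and only customer $i$ observes $v_i$.

**Assumption 1.** *The valuations are independent. Each is differentiable, concave, and nondecreasing, with $v_i(0)=0$. The expected optimal surplus*
$$S^*=\mathbb E\max_{\boldsymbol q\ge0}\Big[\sum_iv_i(q_i)-g\,p(g)\Big]$$
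*is positive and finite.*

Unlike Assumption 2 of [1], this allows customers who prefer not to consume.

Replacing $v_i(x)$ by $(v_i(x)-bx)/\beta$ reduces the model to $p(g)=g$, which we use from now on. The reduction may destroy monotonicity, but our positive results do not use monotonicity. Our examples remain nondecreasing when the reduction is reversed.

### B. Market Equilibrium

Under average cost pricing, customer $i$ pays $q_ig$. In a Bayes–Nash equilibrium she consumes the unique maximizer $\xi_i(v_i)$ in
$$U_i(v_i)=\max_{x\ge0}\,[v_i(x)-x(x+r_i)],$$
where $m_i=\mathbb E\xi_i$, $m=\sum_im_i$, and $r_i=m-m_i$. We call this equilibrium the *status quo*. Its expected surplus is $S_0=\sum_i\mathbb EU_i$.

**Lemma 1.** *The status quo exists and is unique. Moreover, $\xi_i^2\le U_i$ for every type, and*
$$\frac{m^2}4\le S^*\le\Big(\frac m2+\sqrt{S_0}\Big)^2,\qquad \frac{S_0}{S^*}\ge\frac4{(\sqrt N+2)^2}.\tag{1}$$

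If $v_i(x)=x$ for all $i$, then $S_0/S^*=4N/(N+1)^2$. Hence the worst-case efficiency of the status quo is asymptotic to $4/N$.

### C. Acceptable Mechanisms

A *mechanism* maps reported types to a possibly random outcome $(\boldsymbol q,\boldsymbol t)$, in such a way that truthful reporting is a Bayes–Nash equilibrium. It may depend on the society. We assume that $q_i^2$ and $|t_i|$ have finite expectations, both overall and given each type of customer $i$. By the revelation principle, this covers the Bayes–Nash equilibria of games with any messages and any number of rounds.

Define
$$W_i(v_i)=\mathbb E[v_i(q_i)-t_i\mid v_i],\qquad S=\mathbb E\Big[\sum_iv_i(q_i)-g^2\Big],\qquad D=\mathbb E\Big[g^2-\sum_it_i\Big].$$
Thus $D$ is the deficit, $S$ is the surplus net of subsidies, and $\sum_i\mathbb EW_i=S+D$.

**Definition 1.** *For $\sigma\ge0$ and $\gamma\in[0,1]$, a mechanism is $(\sigma,\gamma)$-acceptable if $D\le\sigma S^*$ and $W_i(v_i)\ge(1-\gamma)U_i(v_i)$ for every customer and every type.*

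Let $e(\sigma,\gamma)$ be the supremum of $S/S^*$ over the $(\sigma,\gamma)$-acceptable mechanisms of a society. The status quo is acceptable, so $e(\sigma,\gamma)\ge S_0/S^*$. Acceptability is already restrictive in a very simple society.

**Proposition 1.** *If $v_i(x)=a_ix$, with the $a_i$ independent and uniform on $[0,1]$, then*
$$e(0,0)\le4\sqrt2\,(1+2/N)\,N^{-1/4}.$$

In the language of [3], take a cartel facing inverse demand $1-g$, whose firms have independent uniform unit costs on $[0,1]$. If every firm must prefer the agreement to Cournot competition, the cartel earns a vanishing fraction of the monopoly profit.

## III. Limits of Incentives-Based Mechanisms

### A. An Efficiency Threshold

Let $\phi_N(\lambda)$ be the infimum of $e(0,0)$ over societies of size $N$ with $S_0/S^*\le\lambda/\sqrt N$. Define
$$\ell(\delta)=\begin{cases}\dfrac83\sqrt{1-\delta},&0\le\delta\le\dfrac13,\\[2mm]4\sqrt{3\delta(1-\delta)^3},&\dfrac13\le\delta\le\dfrac12.\end{cases}$$
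This function is continuous and strictly decreasing, with $\ell(0)=8/3$ and $\ell(1/2)=\sqrt3$.

**Theorem 1.** *Under Assumption 1, for every $\lambda>0$,*
$$\lim_{N\to\infty}\phi_N(\lambda)=\begin{cases}1,&\lambda\le\sqrt3,\\4\delta(1-\delta),&\lambda=\ell(\delta),\ 0<\delta<1/2,\\0,&\lambda\ge8/3.\end{cases}$$

The parameter $\delta$ is the fraction of demand that can be removed. The most severe tragedies of the commons can therefore always be repaired almost completely. The difficult societies have somewhat more surplus, which the customers can demand back.

### B. Subsidies and Tolerated Losses

Let $\rho(N,\sigma,\gamma)$ be the infimum of $e(\sigma,\gamma)$ over all societies of size $N$, and let
$$\Lambda=\inf_{s>1}F(s),\qquad F(s)=\frac83\sqrt{\frac sN}+\frac{\sigma+4\gamma s}{s-1}.$$

**Theorem 2.** *Under Assumption 1, there is an absolute constant $K$ such that, whenever $\Lambda\le1/512$,*
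$$(1-4\sqrt\Lambda)\,\Lambda\le\rho(N,\sigma,\gamma)\le(1+K\Lambda^{1/3})\,\Lambda.$$
*The upper bound holds for a society with identically distributed valuations.*

**Corollary 1.** *As $N\to\infty$:*

1. *$\rho(N,0,0)\sim 8/(3\sqrt N)$.*
2. *If $\sigma\sqrt N\to\infty$ and $\sigma/N\to0$, then $\rho(N,\sigma,0)\sim(48\sigma/N)^{1/3}$.*
3. *If $\gamma\sqrt N\to\infty$ and $\gamma\to0$, then $\rho(N,0,\gamma)\sim4\gamma$.*

*For all $N,\sigma,\gamma$, the value $\rho$ is within absolute constant factors of $\min\{1,\,N^{-1/2}+(\sigma/N)^{1/3}+\gamma\}$.*

### C. Societies That Resist Improvement

Fix $h,\omega\in(0,1]$ and $\eta\ge0$ with $Nh\ge4$, and put
$$r=1-\frac1N,\qquad\pi=\frac{2\omega}{Nh},\qquad z_0=\frac{1-\omega}{N(1-\pi)}.$$
Then $\pi\le1/2$ and $0\le z_0\le h$. In the society $\mathcal H(h,\omega,\eta)$, the types are indexed by $z\in[0,h]$:
$$v_z(x)=(r+2z)x+\eta\big[z^2-(z-x)_+^2\big].\tag{2}$$
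Each customer is independently *active* with probability $\pi$, in which case $z_i$ is uniform on $[0,h]$. Otherwise $z_i=z_0$. We write $W_i(z)$ for $W_i(v_z)$.

**Lemma 2.** *The society $\mathcal H(h,\omega,\eta)$ satisfies Assumption 1. Its status quo has $\xi_i=z_i$, $U_i=(1+\eta)z_i^2$, and $m=1$. The active customers contribute $S_+=\frac23(1+\eta)\omega h$ to $S_0$.*

*For a $(\sigma,\gamma)$-acceptable mechanism, let $s=Nh^2$, $\tau=\sum_iW_i(0)$, and $L=\sum_{i\text{ active}}(z_i-q_i)_+$. Then*
$$\omega-\mathbb Eg+\eta\,\mathbb EL\le\omega\Big[\frac\tau s+(1+\eta)\gamma\Big],\tag{3}$$
$$0\le(1-\pi)\tau\le S+\sigma S^*-(1-\gamma)S_+.\tag{4}$$

To see the source of the square root, take $\omega=1$ and $\gamma=0$. By (3), removing a small fraction $\delta$ of the demand requires giving the lowest type an average surplus of at least $\delta h^2$. Almost all $N$ customers have that type, so this costs about $\delta Nh^2$. The reduction saves only about $\delta$. It does not pay for itself once $h>1/\sqrt N$.

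A mechanism could also save costs by smoothing the fluctuations of the total demand. The term with $\eta$ in (2) makes that too expensive, as the next result shows.

**Proposition 2.** *Let $h\le1/512$ and $s=Nh^2>1$. Put $c=4h^{1/3}$ and $\eta=2c/(1-c)$. In $\mathcal H(h,1,\eta)$, every $(\sigma,\gamma)$-acceptable mechanism satisfies*
$$S\le S_0+\frac{\sigma S^*+s\big[(1+2c)\gamma+2he^{-1/c}\big]}{s-1}.\tag{5}$$

For example, take $s=2$, $\sigma=\gamma=0$, and $N$ large. Then $S_0/S^*=O(1/\sqrt N)$, and yet
$$S\le\big(1+6e^{-(N/2)^{1/6}/4}\big)S_0.$$
Average cost pricing wastes almost all the surplus of this society, and it is essentially the best acceptable mechanism.

### D. Complete Information

In [1], customers reach a Nash equilibrium for the realized valuations, which the preceding results do not cover. For that setting, Maskin's monotonicity argument [17] gives the following complement.

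**Proposition 3.** *Consider a deterministic game form with arbitrary messages and outcomes $(\boldsymbol q,\boldsymbol t)$, and let $\alpha\ge0$. Suppose that, for every profile of valuations as in Assumption 1, every pure Nash equilibrium gives each customer at least $\alpha$ times her Nash surplus under average cost pricing. Suppose also that the profile $v_i(x)=x$ has a pure equilibrium with total demand $g\le1$ and deficit at most $\sigma S^*$. Then*
$$\alpha N(1-g)^2\le4g(1-g)+\sigma.$$
*In particular, if that equilibrium is efficient, then $\alpha\le4(1+\sigma)/N$.*

At this profile, the mechanism of [1] has the efficient equilibrium $q_i=1/(2N)$, where its incentives vanish. It therefore cannot guarantee customers more than a fraction $4/N$ of their former surplus.

## IV. Decentralized Implementation

If $m=0$, then the status quo is efficient by (1). Otherwise, we replace each $v_i(x)$ by $v_i(mx)/m^2$, so that $m=1$.

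The *reward mechanism* has parameters $h>0$ and $A,\gamma\ge0$ with $A+\gamma\le1$. Customer $i$ is billed $x(x+r_i)$ for consuming $x$, which is her expected bill in the status quo. Independently for each customer, the operator does one of the following:

- With probability $\gamma$, it disconnects her.
- With probability $A$, it draws $u$ uniformly from $[0,1]$ and offers her the reward $h^2u^2$ for consuming nothing.
- Otherwise, it makes no offer.

A connected customer then chooses her consumption. Her best choice does not depend on what the others do.

**Lemma 3.** *Let $m=1$, and let $\delta=1-\mathbb Eg$ in the reward mechanism. Then $W_i\ge(1-\gamma)U_i$ for every type, and*
$$\gamma+A\Big(1-\frac{S_0}h\Big)\le\delta\le\gamma+A.\tag{6}$$
*If $\gamma=0$, then $\delta$ is proportional to $A$ for fixed $h$. With $\Pi=\delta(1-\delta-\sqrt{S_0})$,*
$$D\le\frac{NAh^2}3-\Pi,\qquad S\ge(1-\gamma-A)S_0+\Pi.\tag{7}$$

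**Remark 1.** A standard adjustment [2], [18] makes the deficit of any direct mechanism deterministic. Let $d$ be the realized deficit, and add
$$\frac1N\big(d-\mathbb E[d\mid v_i]+\mathbb E[d\mid v_{i+1}]-D\big)$$
to $t_i$, with indices taken modulo $N$. These terms sum to $d-D$, and each has mean zero given customer $i$'s report. Hence Theorems 1 and 2 also hold if the budget constraint must be met in every realization.

## V. Numerical Illustration

The table evaluates the limiting curve of Theorem 1.

| Initial efficiency times $\sqrt N$, at most | 1.732 | 2.036 | 2.177 | 2.385 | 2.530 | 2.667 |
|---|---|---|---|---|---|---|
| Demand removed, $\delta$ | 0.5 | 0.4 | 1/3 | 0.2 | 0.1 | 0 |
| Guaranteed final efficiency | 1 | 0.96 | 0.889 | 0.64 | 0.36 | 0 |

The whole transition takes place while the initial efficiency changes by a factor of about $1.54$.

## VI. Conclusions and Future Directions

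With quadratic costs and independent private valuations, protecting every customer's existing surplus limits the worst-case efficiency to $(8/3+o(1))/\sqrt N$. Subsidies help only through a cube root. Richer messages do not help, since posted rewards already attain the leading term. Natural next steps are general convex prices and demand that shifts between periods.

### A. Limitations

We consider one period and an affine price. The operator knows the distributions, and the matching mechanism is randomized. Customers compare expected surpluses given their own types, with the status quo fixed. We do not model inferences drawn from a refusal to participate. The extremal societies have many customers who consume little or nothing, and the sharp constants are asymptotic.

## VII. Appendix

We first recall the envelope formula [14]. Suppose that the types are indexed by an interval $[0,h]$, and that $v_z(x)$ is convex and differentiable in $z$. Put $\psi_i(z)=\mathbb E[\partial_zv_z(q_i)\mid z_i=z]$, which is finite in our applications. Type $z'$ can imitate type $z$, and types are independent, so
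$$W_i(z')\ge W_i(z)+(z'-z)\psi_i(z).$$
Thus $W_i$ is convex with subgradient $\psi_i$, and
$$W_i(h)-W_i(0)=\int_0^h\psi_i(z)\,dz.\tag{8}$$
If $\psi_i\ge0$, then $W_i$ is nondecreasing.

**Proof of Lemma 1.** Let $B_i(r)$ be the expected maximizer of $v_i(x)-x^2-rx$ on $x\ge0$. It is finite because $S^*<\infty$, and it is nonincreasing and $\frac12$-Lipschitz in $r$. For each $m\ge0$, the equation $m_i=B_i(m-m_i)$ has a unique solution, which is nonnegative, continuous, and nonincreasing in $m$. Exactly one $m$ therefore satisfies $\sum_im_i=m$.

Strong concavity gives $v_i(x)-x^2-r_ix\le U_i-(x-\xi_i)^2$ for $x\ge0$, that is,
$$v_i(x)\le U_i-\xi_i^2+(r_i+2\xi_i)x.$$
Taking $x=0$ gives $\xi_i^2\le U_i$. With $\bar\xi=\max_i\xi_i$, every allocation satisfies
$$\sum_iv_i(q_i)-g^2\le\sum_iU_i-\bar\xi^2+\frac{(m+2\bar\xi)^2}4=\sum_iU_i+\frac{m^2}4+m\bar\xi.$$
Since $\mathbb E\bar\xi\le\sqrt{S_0}$, the upper bound on $S^*$ follows.

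Let $Z=\sum_i\xi_i$, so that $\mathbb E\sum_iv_i(\xi_i)=S_0+\mathbb EZ^2$. By concavity, the allocation $\xi_i/2$ has expected surplus at least $S_0/2+\mathbb EZ^2/4\ge m^2/4$. Finally, $m^2\le N\sum_im_i^2\le NS_0$, which gives the last inequality in (1). ∎

**Proof of Proposition 1.** The status quo is symmetric, with a common value $r_i=r<1$ and $\xi_i=(a_i-r)_+/2$. Put $h=(1-r)/2$. Then $m_i=h^2$, and the type $a_i=1$ has $U_i=h^2$.

Consider a $(0,0)$-acceptable mechanism, and index the types by $a_i$. Write $\bar g=\mathbb Eg$ and $\tau=\sum_iW_i(0)$. By (8),
$$m=Nh^2\le\sum_iW_i(1)=\tau+\bar g.$$
Also $\tau\le\sum_i\mathbb EW_i\le S\le\bar g-\bar g^2$. Hence $(1-\bar g)^2\le1-m$.

In particular $m\le1$, so $1-m\le1-r=2h\le2/\sqrt N$. It follows that $S\le1-\bar g\le\sqrt2N^{-1/4}$. To finish, note that $S^*=\mathbb E\max_ia_i^2/4=N/(4(N+2))$. ∎

**Proof of Lemma 2.** The derivative $v_z'(x)=r+2z+2\eta(z-x)_+$ is positive, continuous, bounded, and nonincreasing, so Assumption 1 holds. The function $v_z(x)-x^2-rx$ is maximized at $x=z$, with value $(1+\eta)z^2$. Since $\mathbb Ez_i=1/N$, this is the status quo, and $m=1$. The active customers contribute $(1+\eta)N\pi h^2/3=S_+$.

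Next, $\partial_zv_z(x)=2x+2\eta\min\{x,z\}$ is nonnegative and nondecreasing in $z$. We can therefore apply (8). Since $h/\pi=s/(2\omega)$ and $\mathbb E\sum_{i\text{ active}}z_i=\omega$,
$$\sum_iW_i(h)-\tau=\frac s\omega\,\mathbb E\sum_{i\text{ active}}\big[q_i+\eta\min\{q_i,z_i\}\big]\le\frac s\omega\big(\mathbb Eg+\eta\omega-\eta\,\mathbb EL\big).$$
Acceptability gives $\sum_iW_i(h)\ge(1-\gamma)(1+\eta)s$. Rearranging yields (3).

Acceptability also gives $W_i(0)\ge0$, and monotonicity gives $W_i(z_0)\ge W_i(0)$. Hence
$$(1-\pi)\tau+(1-\gamma)S_+\le\sum_i\mathbb EW_i\le S+\sigma S^*,$$
which is (4). ∎

**Proof of Proposition 2.** Here $z_0=0$, $S_0=S_+$, and $L=\sum_i(z_i-q_i)_+$. The hypotheses give $Nh>512$, $c\le1/2$, and $\eta\le2$. They also give $\pi=2h/s\le c$ and $S_0\le2h\le c$. Put
$$Z=\sum_iz_i,\quad Y=Z-1,\quad\Delta=g-Z,\quad\delta=-\mathbb E\Delta,\quad\epsilon=h^{1/3}.$$

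*Step 1: the gain in surplus.* Concavity gives $v_{z_i}(q_i)-v_{z_i}(z_i)\le(r+2z_i)(q_i-z_i)$. Also $g^2-Z^2=2Z\Delta+\Delta^2$. Therefore
$$S-S_0\le\delta+\mathbb E\sum_i\Big(2z_i-\frac1N\Big)(q_i-z_i)+\mathbb E[-2Y\Delta-\Delta^2].$$
We have $|2z_i-1/N|\le2h$ and
$$-2Y\Delta-\Delta^2\le2\epsilon|\Delta|+(|Y|-\epsilon)_+^2.$$
Furthermore, $|\Delta|\le\sum_i|q_i-z_i|=2L+\Delta$, and $2h+2\epsilon\le c$. With $R=\mathbb E(|Y|-\epsilon)_+^2$, we obtain
$$S-S_0\le\delta+c(2\,\mathbb EL-\delta)+R=(1-c)(\delta+\eta\,\mathbb EL)+R.$$

*Step 2: incentives and budget.* By (3) and the identity $(1-c)(1+\eta)=1+c$,
$$S-S_0\le\frac{(1-c)\tau}s+(1+c)\gamma+R.$$
By (4) and $\pi\le c$, we have $(1-c)\tau\le S-S_0+\gamma S_0+\sigma S^*$. Substituting, and using $S_0\le c\le sc$, gives
$$(s-1)(S-S_0)\le\sigma S^*+s[(1+2c)\gamma+R].$$

*Step 3: the remainder.* The variable $Y$ is a sum of independent centered variables bounded by $h$, whose variances sum to at most $V=2h/3$. Bernstein's inequality [19] gives
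$$\Pr(|Y|>\epsilon)\le2\exp\Big(-\frac{\epsilon^2}{2V+2h\epsilon/3}\Big)\le2e^{-\epsilon^2/(2h)}.$$
Also $\mathbb EY^4\le h^2V+3V^2\le2h^2$. By the Cauchy–Schwarz inequality,
$$R\le\sqrt{\mathbb EY^4\,\Pr(|Y|>\epsilon)}\le2he^{-\epsilon^2/(4h)}=2he^{-1/c}.$$
This proves (5). ∎

**Proof of Proposition 3.** Let $(\boldsymbol q,\boldsymbol t)$ be the outcome of the given equilibrium. Fix a customer $i$ and $\epsilon>0$. For each $j\ne i$, replace $v_j$ by a differentiable, concave, nondecreasing function that equals $x$ on $[0,q_j]$, is at most $x$ everywhere, and is constant beyond $q_j+\epsilon$.

Equilibrium payoffs are unchanged, and no deviation becomes more attractive. The same messages therefore remain an equilibrium.

Under average cost pricing with the new valuations, each $j\ne i$ consumes at most $q_j+\epsilon$. Customer $i$ thus obtains at least $(1-g-N\epsilon)_+^2/4$ there. Letting $\epsilon\to0$ gives $q_i-t_i\ge\alpha(1-g)^2/4$.

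We sum over $i$ and use $\sum_i(q_i-t_i)\le g(1-g)+\sigma/4$, where $S^*=1/4$. This gives the first claim. An efficient equilibrium has $g=1/2$, which gives the second. ∎

**Proof of Lemma 3.** A connected customer takes a reward if it exceeds $U_i$, and otherwise consumes $\xi_i$. Hence $W_i\ge(1-\gamma)U_i$. Given her type, she is disconnected or takes a reward with probability
$$d_i=\gamma+A\big(1-\sqrt{U_i}/h\big)_+.$$
Thus $\delta=\sum_i\mathbb E[\xi_id_i]$, which is proportional to $A$ when $\gamma=0$. Lemma 1 gives $\xi_i\sqrt{U_i}\le U_i$, and (6) follows.

The consumptions are independent. Put $\bar q_i=\mathbb Eq_i$, so that $\bar q_i\le m_i\le\sqrt{S_0}$. The expected bills exceed the expected generation cost by
$$\sum_i(\mathbb Eq_i^2+r_i\bar q_i)-\mathbb Eg^2=\sum_j(m_j-\bar q_j)(1-\delta-\bar q_j)\ge\Pi.$$
The expected rewards are at most $NAh^2/3$, which gives the bound on $D$.

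The surplus $S$ is this excess plus the expected valuations net of bills. The latter equal $\sum_i\mathbb E[(1-d_i)U_i]\ge(1-\gamma-A)S_0$. ∎

**Proof of Theorem 1.** Since $\ell$ is continuous and strictly decreasing, and $0\le\phi_N\le1$, it suffices to prove the following two claims.

*Claim 1: if $0<\delta\le1/2$ and $\lambda<\ell(\delta)$, then $\liminf\phi_N(\lambda)\ge4\delta(1-\delta)$.*

Consider a society with $S_0/S^*\le\lambda/\sqrt N<1$, normalized so that $m=1$. By (1),
$$S_0\le(1+o(1))\frac\lambda{4\sqrt N},\qquad S^*\le\frac14+o(1),$$
uniformly over such societies. Use the reward mechanism with $\gamma=0$ and
$$A_0=\min\{1,3\delta\},\qquad h=\frac{S_0}{1-\delta/A_0}.$$
By (6), the choice $A=A_0$ removes at least $\delta$ units of demand. By proportionality, some $A\le A_0$ removes exactly $\delta$. On both branches of $\ell$, direct substitution gives
$$\frac{NAh^2}3\le\frac{NA_0h^2}3=\delta(1-\delta)\frac{16NS_0^2}{\ell(\delta)^2}\le\delta(1-\delta)\frac{\lambda^2}{\ell(\delta)^2}+o(1).$$
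Meanwhile $\Pi=\delta(1-\delta)-o(1)$. By (7), for large $N$ we have $D\le0$ and $S\ge\delta(1-\delta)-o(1)$. This proves Claim 1.

*Claim 2: if $0<\delta<1/2$ and $\lambda>\ell(\delta)$, then $\limsup\phi_N(\lambda)\le4\delta(1-\delta)$.*

Choose
$$(\omega,s)=\begin{cases}(1,\ 1-\delta),&\delta\le1/3,\\ \big(\tfrac32(1-\delta),\ 3\delta(1-\delta)\big),&\delta>1/3,\end{cases}$$
and consider $\mathcal H(h,\omega,0)$ with $h=\sqrt{s/N}$. It has $S_0=\frac23\omega h+O(1/N)$ and $S^*\ge1/4$. Since $\frac83\omega\sqrt s=\ell(\delta)$, it satisfies $S_0/S^*\le\lambda/\sqrt N$ for large $N$.

Take any sequence of $(0,0)$-acceptable mechanisms with $S\ge0$. All marginal valuations are at most $1+2h$, so
$$S\le(1+2h)\,\mathbb Eg-(\mathbb Eg)^2.$$
Pass to a subsequence along which $S$ tends to its upper limit $S_\infty$ and $\mathbb Eg\to1-x$. Then $S_\infty\le x(1-x)$.

Since $\pi\to0$, inequalities (3) and (4) give $1-x\ge\omega(1-S_\infty/s)$. Hence
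$$f(x):=x-1+\omega-\frac\omega s\,x(1-x)\le0.$$
The function $f$ is strictly convex, with $f(0)\le0$ and $f(\delta)=0$. It is therefore positive on $(\delta,\infty)$. Thus $x\le\delta<1/2$, and $S_\infty\le\delta(1-\delta)$. Dividing by $S^*\ge1/4$ proves Claim 2. ∎

**Proof of Theorem 2.** Note that
$$F(s)=\frac83\sqrt{\frac sN}+4\gamma+\frac{\sigma+4\gamma}{s-1},\tag{9}$$
so $\gamma\le\Lambda/4$.

*Lower bound.* We may assume $m=1$. Put $\kappa=1-\sqrt\Lambda$. We show that
$$e(\sigma,\gamma)\ge\frac{\kappa^2\Lambda}{(1+\sqrt\Lambda)^2},$$
which is at least $(1-4\sqrt\Lambda)\Lambda$.

If $S_0\ge\kappa\Lambda/4$, the status quo suffices. This follows from (1), because $y/(1/2+\sqrt y)^2$ increases with $y$.

Otherwise, use the reward mechanism with the given $\gamma$ and
$$a=\Big(\frac{\kappa\Lambda}4-S_0-\gamma\Big)_+,\qquad A=3a,\qquad h=\frac32S_0.$$
We have $\gamma+a\le\Lambda/4$, so
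$$1-\gamma-A-\sqrt{S_0}\ge1-\frac{3\Lambda}4-\frac{\sqrt\Lambda}2\ge\kappa.$$
By (6), $\gamma+a\le\delta\le\gamma+A$, and hence $\Pi\ge\kappa(\gamma+a)$. Now (7) gives
$$S\ge\kappa(S_0+\gamma+a)\ge\kappa^2\Lambda/4.$$
Since $S^*\le(1+\sqrt\Lambda)^2/4$ by (1), the efficiency is as claimed.

It remains to check the budget. With $s=Nh^2/\kappa$, inequality (7) gives $D\le\kappa[a(s-1)-\gamma]$. Suppose that $D>\sigma S^*$. Since $S^*\ge1/4$, it follows that $4a(s-1)>\sigma+4\gamma$. In particular $a>0$ and $s>1$. Then (9) gives
$$\Lambda\le F(s)<\frac{4S_0}{\sqrt\kappa}+4\gamma+4a\le\frac{4(S_0+\gamma+a)}{\sqrt\kappa}=\sqrt\kappa\,\Lambda,$$
which is a contradiction.

*Upper bound.* Choose $s_0>1$ with $F(s_0)\le(1+\Lambda)\Lambda$. Put $s=(1+\Lambda)s_0$ and $h=\sqrt{s/N}$. The last term of (9) is nonincreasing in $s$, so
$$F(s)\le(1+\Lambda)^{3/2}\Lambda,\qquad h\le\tfrac38F(s)\le\Lambda,\qquad\frac s{s-1}\le\frac2\Lambda.$$
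Proposition 2 applies, with $c\le4\Lambda^{1/3}$ and $\eta\le4c$. Divide (5) by $S^*\ge1/4$, and use $S_0=\frac23(1+\eta)h$. Every acceptable mechanism then satisfies
$$\frac S{S^*}\le(1+4c)F(s)+16\exp\big(-\Lambda^{-1/3}/4\big)\le(1+K\Lambda^{1/3})\Lambda$$
for an absolute constant $K$. ∎

**Proof of Corollary 1.** Put $T=(48(\sigma+4\gamma)/N)^{1/3}$. Elementary minimization gives
$$\inf_{u>0}\Big[\frac83\sqrt{\frac uN}+\frac{\sigma+4\gamma}u\Big]=T.$$
Taking $u=s-1$ in (9), and using $\max\{1,\sqrt u\}\le\sqrt{1+u}\le1+\sqrt u$, we get
$$\max\Big\{\frac8{3\sqrt N},\,T\Big\}\le\Lambda-4\gamma\le\frac8{3\sqrt N}+T.\tag{10}$$
The three asymptotic statements follow from (10) and Theorem 2.

Since $(\gamma/N)^{1/3}\le\gamma+N^{-1/2}$, inequality (10) also shows that $\Lambda$ has order $N^{-1/2}+(\sigma/N)^{1/3}+\gamma$. This proves the last statement when $\Lambda\le1/512$.

When $\Lambda>1/512$, we need only a positive absolute lower bound on $\rho$. If $8/(3\sqrt N)\ge1/512$, then $N$ is bounded and (1) provides it. Otherwise, replace $(\sigma,\gamma)$ by $(t\sigma,t\gamma)$ with $t\ge0$. The resulting $\Lambda$ is concave in $t$, and it is continuous at $t=0$ by (10). Some $t\in(0,1)$ therefore gives $\Lambda=1/512$. Theorem 2 applies at that $t$, and $\rho$ is nondecreasing in $\sigma$ and $\gamma$. ∎
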